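# ATTAINABLE RATES OF ESTIMATION FROM TRUNCATED EMPIRICAL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A parameter $\vartheta\in\mathbb R^d$ is to be estimated from the $k$ or so observations in an iid sample of size $n$ that exceed a high threshold. Put $s=\log(n/k)$. Falk (1998) showed that the number of exceedances alone can give an error of smaller order than $k^{-1/2}$. We ask how large this gain can be and how many parameters can share it.

We consider *tame* families on the real line. These are smooth in the parameter, have right endpoint $+\infty$, and have densities and scores that do not oscillate, in a sense that covers all formulas built from exponentials and logarithms. Take errors $u_i(s)/\sqrt k\to0$, $1\le i\le d$, with the $u_i$ nonoscillating and of at most exponential growth or decay. An explicit integral test decides whether some tame family allows these errors on an open set of parameters. In particular, in a tame family at most one coordinate can be estimated at the rate $\sqrt k$ on an open set. If all the $u_i$ are powers of $s$, each of them is at least $s^{d-2}$.

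*Key words and phrases.* Truncated empirical point process, peaks over threshold, rate of convergence, integral test, Hardy field, Wronskian.

## 0. Introduction

Let $X_1,\dots,X_n$ be iid with distribution $P_\vartheta$, $\vartheta\in\Theta\subset\mathbb R^d$. Suppose that we retain only the truncated empirical process
$$N_n^D=\sum_{j\le n}\varepsilon_{X_j}(\cdot\cap D),\qquad D=(t_n,\infty).$$
The number $\tau(n)$ of its points has expectation $k=nP_\vartheta(D)$. Write $s=\log(n/k)$.

One might expect estimation errors of order $k^{-1/2}$. Falk (1998) characterized the situations in which $\tau(n)$ alone provides the central sequence, and in his examples it often does better than that. For the Pareto tail $x^{-\vartheta}$, the count estimates $\vartheta$ with error $1/(s\sqrt k)$ and thus beats the estimator of Hill (1975). For the normal family, his local alternatives have the orders $1/\sqrt{sk}$ for location and $1/(s\sqrt k)$ for scale.

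His limit experiment for the normal family depends only on the sum of the two local parameters, so these are not rates of joint estimation. His last section proposes to estimate $d$ parameters from $d$ counts, and suggests heuristically that the order of the local alternatives is then retained.

This raises the question of the present paper. *If the family may be chosen freely, which vectors of rates are possible?*

For tame families, defined in Section 1, Theorem 1.1 gives the answer. In the main case $u_1=o(u_2)$, $u_2=O(u_3),\dots$, and with the $u_i$ as in the abstract, the errors $u_i(s)/\sqrt k$ are possible on an open parameter set if and only if
$$\int^\infty u_1(s)\prod_{i=2}^d\Big(\log\frac{u_i}{u_1}\Big)'(s)\,ds=\infty. \tag{1}$$
A single parameter can therefore gain a factor $s$ or $s\log s$, but not $s\log^2s$. The theorem also shows that two parameters can never both have error $k^{-1/2}$ on an open set. This is the order that Falk's heuristic predicts for Pareto shape and scale.

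Logarithmic losses in joint estimation are well known in particular models. Hall and Welsh (1984) and Novak (2014) proved lower bounds for the tail index and the tail constant in classes of Pareto type. Höpfner and Jacod (1994) and Brouste and Masuda (2018) studied the degenerate information for the index and scale of stable processes. Marohn (1999) and Falk and Marohn (2000) developed the theory of truncation models further. I know of no earlier bound that applies to all nonoscillating families and all $d$, or of a description of the possible rates.

The tools are classical. We use the nonexplosion integral of Osgood (1898), the factorization of Pólya (1922), and Baire category arguments in the tradition of Le Cam and Schwartz (1960). Asymptotic formulas for Wronskians like that in Fact 2 are known; see Granata (2017). The version needed here is proved below.

Section 1 contains the theorem and the proof of the lower bound. Section 2 gives examples, and a bound for monotone likelihood ratio families that needs no tameness. Section 3 constructs families and estimators that attain every admissible rate.

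## 1. Main result

Let $\mathcal H$ be the set of germs at $+\infty$ of functions definable in the Pfaffian closure of the real field. We use only two properties of $\mathcal H$. Here $\log_m$ is the $m$ times iterated logarithm.

**(H1)** $\mathcal H$ is a Hardy field, that is, a field of germs closed under differentiation. It contains the constants and the identity. It is closed under $\exp$, $\log$ and taking primitives, and under composition with and inversion of germs tending to $+\infty$ [Speissegger (1999)].

**(H2)** If $a\in\mathcal H$ tends to $+\infty$, then $\log_m=o(a)$ for some $m$. This follows, by inversion, from the exponential boundedness proved by Lion, Miller and Speissegger (2003).

Write $a\prec b$ for $a=o(b)$, and $a^\dagger=a'/a$. We freely use the elementary properties of Hardy fields [see Aschenbrenner, van den Dries and van der Hoeven (2017)]:

- Every germ is eventually monotone, and a convergent germ has derivative tending to $0$.
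- L'Hôpital's rule holds in both directions.
- An integrable germ is $o(\cdot)$ of every nonintegrable one.
- A finite-dimensional subspace has a basis of germs of pairwise different orders.

A germ $a\ne0$ is *moderate* if $\log|a|=O(s)$, or equivalently if $a^\dagger$ is bounded.

Let $\Theta\subset\mathbb R^d$ be open. We call $\{P_\vartheta\}$ **tame** if, for some $x_0$, the following two conditions hold.

1. Each $P_\vartheta$ has a positive density $f_\vartheta$ on $(x_0,\infty)$. The map $\vartheta\mapsto\sqrt{f_\vartheta}$ is continuously differentiable into $L^2(x_0,\infty)$, with gradient $\frac12\dot\ell_\vartheta\sqrt{f_\vartheta}$.
2. For each fixed $\vartheta$, the germs of $f_\vartheta$ and of the components of $\dot\ell_\vartheta$ belong to $\mathcal H$.

Put $\bar F_\vartheta(x)=P_\vartheta(x,\infty)$. We allow two *designs*.

**(T)** We observe $N_n^D$, where $x_0<t_n\to\infty$. In this case $k_n=k_n(\vartheta)=n\bar F_\vartheta(t_n)$.

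**(O)** We observe the $k_n$ largest of the variables $\max(X_j,x_0)$.

In both designs we require $k_n\to\infty$ and $s_n=\log(n/k_n)\to\infty$ for all $\vartheta\in\Theta$.

A *profile* is a vector $u=(u_1,\dots,u_d)$ of positive continuous functions on $\mathbb R$ with moderate germs in $\mathcal H$, labelled so that $u_i=O(u_{i+1})$. An estimator $T_n$ *attains $u$ at $\vartheta$* if
$$T_{n,i}-\vartheta_i=O_{P_\vartheta}\big(u_i(s_n)/\sqrt{k_n}\big),\qquad 1\le i\le d. \tag{2}$$
Let $J$ be the number of indices $i$ with $u_i\asymp u_1$, and put
$$U=u_1\prod_{i>J}(u_i/u_1)^\dagger .$$
We call $u$ **admissible** if
$$\begin{cases}\int^\infty U\,ds=\infty, & \text{in case } J=1,\\ U(s)\to\infty, & \text{in case } J=2,\\ \int^\infty U^{-1/(J-2)}\,ds<\infty, & \text{in case } J\ge3.\end{cases}$$

**THEOREM 1.1.** *Let $u$ be a profile.*

(i) *If $u$ is admissible, there is a tame family on $(-1,1)^d$ for which, in every design, some estimator attains $u$ at every $\vartheta$.*

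(ii) *Suppose that $u$ is not admissible. Take any tame family and any design with $u_d(s_n)/\sqrt{k_n}\to0$ for all $\vartheta$. Then the set of parameters at which a given estimator attains $u$ is meagre. In particular, it contains no nonempty open set.*

Tameness is preserved by $C^1$ changes of parameter and by freezing coordinates. Hence part (ii) also restricts the estimation of smooth functionals. Evaluating $U$ gives the following.

**COROLLARY 1.2.**

(a) *In a tame family, whatever the design, no two coordinates can both be estimated with error $O_P(k_n^{-1/2})$ throughout a nonempty open set.*

(b) *The profile $(s^{a_1},\dots,s^{a_d})$, with $a_1\le\dots\le a_d$, is admissible if and only if either $a_1>d-2$, or $a_1=d-2$ and $J=1$.*

The Hill estimator is consistent for every intermediate sequence $k_n$ [Mason (1982)]. The next result shows that, in a tame family, no estimator of two parameters has this property locally uniformly.

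**COROLLARY 1.3.** *Take a tame family and design* (O). *No estimator of $\vartheta$ is uniformly consistent on a nonempty open set in either of the following cases:*

- *$d=2$ and $k_n=O(\log_m n)$ for every $m$;*
- *$d\ge3$ and $k_n=O((\log n)^{2(d-2)})$.*

*On the other hand, for any given $m$, or $\epsilon>0$, there are tame families for which $k_n\ge\log_mn$, or $k_n\ge(\log n)^{2(d-2)+\epsilon}$ respectively, suffices for uniform consistency.*

**PROOF OF THEOREM 1.1(ii).** Put $y_\vartheta=-\log\bar F_\vartheta$, and let $g_\vartheta=\dot\ell_\vartheta\circ y_\vartheta^{-1}$ be the score on the exponential scale. Define
$$\|h\|_s^2=\int_0^\infty h(s+z)^2e^{-z}dz,\qquad m_\vartheta(s)=\int_0^\infty g_\vartheta(s+z)e^{-z}dz .$$
The components of $g=g_\vartheta$ and $m=m_\vartheta$ have germs in $\mathcal H$, and $g=m-m'$. With $s=y_\vartheta(t)$, we have for $w\in\mathbb R^d$
$$\nabla_\vartheta\, y_\vartheta(t)=-m(s),\qquad \int_t^\infty\langle w,\dot\ell_\vartheta\rangle^2dP_\vartheta=e^{-s}\|\langle w,g\rangle\|_s^2. \tag{3}$$
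For fixed $t$, both quantities are continuous in $\vartheta$.

The first fact says that the level $y_\vartheta(t)$ cannot move with $\vartheta$ fast enough to explode.

**Fact 1.** *For all $\vartheta$ outside a meagre set,*
$$\int^\infty\frac{ds}{1+|g_\vartheta(s)|}=\infty .$$
*We call such $\vartheta$ generic. At a generic point, $|g|=O(s^2)$.*

*Proof.* Let $G_j$ be a $C^1$ function that equals $1/\log_j$ near $\infty$. For $i\le d$, integers $j,N$ and a sign $\sigma$, consider the closed set
$$E=\Big\{\vartheta:\ \sigma\frac{\partial}{\partial\vartheta_i}G_j(y_\vartheta(x))\ge1\text{ for all }x\ge N\Big\}.$$
If $E$ contained a segment parallel to the $i$th axis, the values of $G_j(y_\vartheta(x))$ at its two ends would stay apart as $x\to\infty$. But both values tend to $0$. So $E$ is nowhere dense.

Suppose that $1/|m_i|$ is integrable. By (H2), $\int_s^\infty 1/|m_i|\prec G_j$ for some $j$, and so $|m_iG_j'|\to\infty$. By (3), $\vartheta$ then lies in one of the sets $E$.

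Outside these sets, therefore, each $m_i$ is either bounded, or tends to $\pm\infty$ with $1/|m_i|$ nonintegrable. In the first case $g_i$ is bounded. In the second case $m_i=O(s^2)$, so $m_i^\dagger\to0$ and $g_i\sim m_i$. The assertion follows by taking the component of largest order. □

For linearly independent $b_1,\dots,b_d\in\mathcal H$, define the *dual germs*
$$b_i^*=(-1)^{d+i}\,\frac{W(b_1,\dots,b_{i-1},b_{i+1},\dots,b_d)}{W(b_1,\dots,b_d)},$$
where $W$ is the Wronskian and the empty Wronskian is $1$. They form the unique solution of
$$\sum_ib_i^*b_i^{(l)}=0\quad(0\le l<d-1),\qquad\sum_ib_i^*b_i^{(d-1)}=1. \tag{4}$$

**Fact 2.** *The $b_i^*$ are linearly independent, their span depends only on the span of the $b_i$, and $b^{**}=(-1)^{d-1}b$. If the $b_i$ have pairwise different orders, then*
$$W(b_1,\dots,b_d)\sim\prod_ib_i\prod_{i<l}(b_l/b_i)^\dagger, \tag{5}$$
$$\frac1{|b_i^*|}\sim\Big|b_i\prod_{l\ne i}(b_l/b_i)^\dagger\Big|,\qquad \log|b_i^*/b_l^*|\sim\log|b_l/b_i|\quad(i\ne l). \tag{6}$$

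*Proof.* Differentiating (4) repeatedly shows that $\sum_i(b_i^*)^{(r)}b_i^{(l)}$ equals $0$ for $r+l<d-1$ and $(-1)^r$ for $r+l=d-1$. This gives the linear independence and the formula for $b^{**}$. By (4), replacing $b$ by $Mb$, with $M$ a constant invertible matrix, replaces $b^*$ by $(M^{\top})^{-1}b^*$.

Next suppose that each of $|A|$, $|B|$ and $|A/B|$ tends to $0$ or $\infty$. We claim that
$$\log|A^\dagger/B^\dagger|\prec\log|A/B|. \tag{7}$$
Put $\alpha=\log|A|$ and $\beta=\log|B|$. If $\alpha\asymp\beta$, then $\alpha'\asymp\beta'$ and the left side is bounded. Otherwise we may assume $\beta\prec\alpha$. Then eventually $1\le|\alpha'/\beta'|\le\alpha^2$, because $\alpha'/\alpha^2$ is integrable and $\beta'$ is not. This proves (7).

Now $W(b_1,\dots,b_d)=b_1^dW(z_2,\dots,z_d)$, where $z_l=(b_l/b_1)(b_l/b_1)^\dagger$. By (7), $\log|z_l/z_i|\sim\log|b_l/b_i|$. Hence the $z_l$ have different orders and $(z_l/z_i)^\dagger\sim(b_l/b_i)^\dagger$. Induction on $d$ gives (5). The first part of (6) follows from (5), and the second part from the first and (7). □

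If the $b_i$ are also moderate, each $|(b_l/b_i)^\dagger|$ is bounded and nonintegrable. It therefore lies eventually between $s^{-2}$ and a constant, and its own logarithmic derivative tends to $0$. In particular, the $b_i^*$ are moderate.

**Fact 3.** *Let $b_1,\dots,b_d$ be moderate, of pairwise different orders, and $O(s^2)$. For $h=\sum c_ib_i$, put $H=(h,h',\dots,h^{(d-1)})$. There is a constant $C$ such that, for all large $s$ and all $c\in\mathbb R^d$:*

(a) $\|h\|_s\le C|H(s)|$;

(b) $|H(s)|\le C\max_{1\le l\le d}|h(s+z_l)|$ *whenever $|z_l-l|\le1/4$ for all $l$;*

(c) $|c_i|\le C\,|b_i^*(s)|\,|H(s)|$.

*Proof.* Put $W_i=W(b_1,\dots,b_i)$ and $a_i=(W_i/W_{i-1})^\dagger$. By the Frobenius–Pólya factorization, the functions $h$ are the solutions of
$$\Big(\frac d{ds}-a_d\Big)\cdots\Big(\frac d{ds}-a_1\Big)h=0.$$
By (5) and the remark above, $a_i\to\lambda_i:=\lim b_i^\dagger\in(-\infty,0]$. All derivatives of $a_i$ tend to $0$. Thus $H'=A(s)H$, where the companion matrix $A(s)$ converges to a matrix $A_\infty$ with eigenvalues $\lambda_i$.

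Gronwall's inequality gives $|H(s+z)|\le Ce^{z/4}|H(s)|$ for $z\ge0$ and large $s$. This proves (a).

The transition matrices from $s$ to $s+z$ converge to $e^{zA_\infty}$, uniformly for $0\le z\le d+1$. A nonzero solution of the limiting equation is an exponential polynomial with real exponents, so it has at most $d-1$ zeros. Compactness now gives (b).

For (c), write $c_i=\sum_{l=0}^{d-1}p_l(s)h^{(l)}(s)$, where $p$ is the $i$th row of the inverse Wronskian matrix. Then $p_{d-1}=b_i^*$ and $p'=-pA$. Hence $p_{l-1}=-p_l'+O(p_{d-1})$. Since $b_i^*$ is moderate, $p_l=O(b_i^*)$ implies $p_l'=O(b_i^*)$. Downward induction on $l$ gives (c). □

For positive germs $v_1\prec\dots\prec v_d$, put
$$\Lambda(v)=v_1\prod_{l\ge2}(v_l/v_1)^\dagger .$$
By (6), $\Lambda(v)\sim1/|v_1^*|$.

**Fact 4.** *A profile $u$ is admissible if and only if there are positive germs $v_1\prec\dots\prec v_d$ with $v_i=O(u_i)$ and $\int^\infty\Lambda(v)=\infty$. The $v_i$ can then be chosen moderate.*

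*Proof.* We first show that admissibility is equivalent to
$$\int^\infty Ur^{J-1}=\infty\quad\text{for some positive integrable }r\in\mathcal H. \tag{8}$$
For $J=1$ there is nothing to prove. For $J=2$, (8) fails if $U$ is bounded, and it holds with $r=U'/U^2$ if $U\to\infty$. For $J\ge3$, put $q=U^{-1/(J-2)}$. If $q$ is integrable, take $r=q\,(\int_s^\infty q)^{-1/2}$. If it is not, every integrable $r$ satisfies $r\prec q$, and $Ur^{J-1}=r(r/q)^{J-2}$ is integrable.

Write $\rho_l=(u_l/u_1)^\dagger$ for $l>J$. These germs are not integrable.

Let $v$ be given, and put $R=u_1/v_1$. If $R\asymp1$, then $J=1$, since otherwise $v_2=O(v_1)$. Moreover $v_l/v_1=O(u_l/u_1)$, so $\Lambda(v)=O(U)$, and (8) holds.

If instead $R\to\infty$, then $r=R^\dagger R^{-1/d}$ is integrable. From $v_l/v_1=O(Ru_l/u_1)$ we obtain
$$(v_l/v_1)^\dagger=\begin{cases}O(R^\dagger)=O(R^{1/d}r),&2\le l\le J,\\ O(R^\dagger+\rho_l)=O(R^{1/d}\rho_l),&l>J.\end{cases}$$
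Since $v_1=u_1/R$, this gives $\Lambda(v)=O(Ur^{J-1})$, and (8) holds again.

Conversely, assume (8). By (H2), we can choose $R=\log_m$ so that $\int_s^\infty r\prec1/R$ and $\log R\prec\log(u_l/u_1)$ for all $l>J$. Put $v_l=u_lR^{(l-d)/d}$, with $u_l$ replaced by $u_1$ for $l\le J$. In the case $J=1$, take $v_1=u_1$ instead.

These germs are moderate, $v_l=O(u_l)$, and $v_1\prec\dots\prec v_d$. If $J=1$, then $\Lambda(v)\sim U$. If $J\ge2$, then
$$\Lambda(v)\asymp UR^{(1-d)/d}(R^\dagger)^{J-1}\ge U(R^\dagger/R)^{J-1},$$
and $r\prec R^\dagger/R$ by l'Hôpital's rule. In both cases $\Lambda(v)$ is nonintegrable. □

Call $\vartheta$ *$u$-weak* if there are an index $i$ and vectors $w(s)\in\mathbb R^d$ such that, for large $s$,
$$w_i(s)=u_i(s),\qquad |w_l(s)|\le u_l(s)\ \ (l\le d),\qquad\text{and}\qquad \|\langle w(s),g_\vartheta\rangle\|_s\to0 .$$

**Fact 5.** *Let $\vartheta$ be generic. Either $\vartheta$ is $u$-weak for every profile $u$, or the components of $g$ are linearly independent and the following statements hold for every profile $u$.*

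(a) *The point $\vartheta$ is $u$-weak unless $g_i^*=O(u_i)$ for all $i$.*

(b) *If $g_i^*=O(u_i)$ for all $i$, then $u$ is admissible.*

*In particular, a generic point is $u$-weak for every inadmissible $u$.*

*Proof.* Suppose first that, for some $c\ne0$, the germ $h=\langle c,g\rangle$ is zero or not moderate. Since $h=O(s^2)$, either $h=0$ or $h^\dagger\to-\infty$. Thus $\|h\|_s\le|h(s)|\prec1/u_l$ for all $l$. The maximum $\mu=\max_l|c_l|/u_l$ is eventually attained at a fixed index, and $w=\pm c/\mu$ shows that $\vartheta$ is $u$-weak.

Otherwise the components of $g$ are linearly independent, and Fact 3 applies to a basis of their span. By (4) and Fact 3(a),
$$\|\langle g^*(s),g\rangle\|_s=O(1).$$
If $\mu=\max_l|g_l^*|/u_l$ tends to infinity, take $w=\pm g^*/\mu$. This proves (a).

For (b), choose a positive basis $v_1\prec\dots\prec v_d$ of the span of the $g_l^*$. The germs $g_1^*,\dots,g_i^*$ span an $i$-dimensional space whose elements are all $O(u_i)$. Hence $v_i=O(u_i)$. By Fact 2, $v_1^*$ lies in the span of the components of $g$. So $\Lambda(v)\sim1/|v_1^*|$ is nonintegrable by Fact 1, and Fact 4 applies. □

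It remains to turn weak directions into pairs of parameters that cannot be distinguished. Let $B(u,\epsilon,i,N)$ be the set of all $\vartheta$ with the following property: for every $t\ge N$ there is a vector $w$ such that, with $s=y_\vartheta(t)$,
$$w_i=u_i(s),\qquad|w_l|\le u_l(s)\ \ (l\le d),\qquad\|\langle w,g_\vartheta\rangle\|_s\le\epsilon .$$
By (3) and compactness, this set is closed. For fixed $\epsilon$, the countably many sets $B(u,\epsilon,i,N)$ cover all $u$-weak points. Put $\kappa=\sqrt{d+1}$.

**Fact 6.** *Suppose that $B(u,\epsilon,i,N)$ contains a closed ball $V$ with center $\vartheta$ and radius $\rho$. Evaluate $k_n$ and $s_n$ at $\vartheta$, and let $r_n>0$ satisfy*
$$r_n\sqrt{k_n}\le K,\qquad r_n\max_lu_l(s_n)\le\rho/(2\kappa)$$
*for large $n$. Then there are $\vartheta_n\in V$ with*
$$\vartheta_{n,i}-\vartheta_i\sim r_nu_i(s_n),\qquad s_n(\vartheta_n)-s_n(\vartheta)\to0,$$
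*such that the laws of the data under $\vartheta$ and $\vartheta_n$ are at variational distance at most $\kappa\epsilon K+o(1)$.*

*Proof.* In design (T), put $t=t_n$. In design (O), define $t$ by $n\bar F_\vartheta(t)=k_n+k_n^{2/3}$. In both cases $y_\vartheta(t)=s_n+o(1)$.

For $\eta\in V$, put $s=y_\eta(t)$. Let $w(\eta)$ minimize the positive definite form
$$\sum_l\frac{w_l^2}{u_l(s)^2}+\epsilon^{-2}\|\langle w,g_\eta\rangle\|_s^2$$
subject to $w_i=u_i(s)$. The minimizer is continuous in $\eta$, and the minimum is at most $\kappa^2$.

By Peano's theorem, the equation $\dot\eta=w(\eta)$, $\eta(0)=\vartheta$, has a solution up to time $r_n$ or until it reaches the boundary of $V$. Along this solution, (3) gives
$$\Big|\frac d{dr}y_{\eta(r)}(t)\Big|=|\langle w,m_\eta(s)\rangle|\le\|\langle w,g_\eta\rangle\|_s\le\kappa\epsilon .$$
So $s$ changes by only $O(k_n^{-1/2})$. By moderateness, $u_l(s)\sim u_l(s_n)$ uniformly along the path. The path therefore has length at most $(1+o(1))\rho/2$ and does not reach the boundary. Put $\vartheta_n=\eta(r_n)$. The first two assertions follow.

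Consider the censored observation $\max(X,t)$, and write $p=\bar F_\eta(t)$. Along the path, its root density moves in $L^2$ with squared speed
$$\frac14\Big(p\|\langle w,g_\eta\rangle\|_s^2+\frac{p^2\langle w,m_\eta(s)\rangle^2}{1-p}\Big)\le\frac{p\,\kappa^2\epsilon^2}{4(1-p)}.$$
Moreover $np\sim k_n$. The variational distance between two $n$-fold products is at most $\sqrt n$ times the $L^2$ distance between the root densities. For the censored samples it is thus at most $\kappa\epsilon K+o(1)$.

In design (T), the data are a function of the censored sample. In design (O), the expected number of exceedances of $t$ is $k_n+k_n^{2/3}+O(k_n^{1/2})$ under both parameters. So the same is true with probability tending to one. □

We can now complete the proof. Let $u$ be inadmissible. For $C\in\mathbb N$, put
$$A_C=\Big\{\vartheta:\ P_\vartheta\big\{|T_{n,l}-\vartheta_l|\le Cu_l(s_n)/\sqrt{k_n}\text{ for all }l\big\}\ge0.9\text{ for all }n\ge C\Big\}.$$
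The law of the data is continuous in $\vartheta$ in variational distance, and the inequalities are not strict. Hence $A_C$ is closed. Every point at which (2) holds lies in some $A_C$, so it suffices to show that $A_C$ has empty interior.

Suppose that it does not, and put $\epsilon=1/(6C\kappa)$. By Facts 1 and 5 and Baire's theorem, some set $A_C\cap B(u,\epsilon,i,N)$ contains a closed ball. Apply Fact 6 with $r_n=3C/\sqrt{k_n}$ and $K=3C$. This is allowed because $u_d(s_n)/\sqrt{k_n}\to0$.

For large $n$, the two intervals around $\vartheta_i$ and $\vartheta_{n,i}$ that appear in the definition of $A_C$ are disjoint. Each contains $T_{n,i}$ with probability at least $0.9$ under its own parameter. The variational distance is therefore at least $0.8$, whereas Fact 6 bounds it by $1/2+o(1)$. This contradiction proves (ii). Part (i) is proved in Section 3. □

**PROOF OF COROLLARY 1.3.** For $d\ge3$, take $u_1=\dots=u_d=s^{d-2}$. This profile is inadmissible, so every generic point is $u$-weak.

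For $d=2$, every generic point is $(\log_m,\log_m)$-weak for some $m$. Otherwise Fact 5(a) and (H2) would show that both $g_i^*$ are bounded, and Fact 5(b) would make the profile $(1,1)$ admissible.

For all these profiles, eventually $\sqrt{k_n}\le K_0u_1(s_n)$, with one constant $K_0$. Put $\epsilon=1/(2\kappa K_0)$. By Baire's theorem, any nonempty open set contains a ball of radius $\rho\le1$ that lies in one of the corresponding sets $B(u,\epsilon,i,N)$.

Apply Fact 6 with $r_n=\rho/(2\kappa u_1(s_n))$ and $K=K_0$. Then $\vartheta_{n,i}-\vartheta_i\to\rho/(2\kappa)>0$, while the variational distance is at most $1/2+o(1)$. This excludes uniform consistency.

For the positive assertion, apply Theorem 1.1(i) with all $u_i$ equal to $\log_m$, or to $s^{d-2+\epsilon/4}$ with the $\epsilon$ of the corollary. The bound obtained in Section 3 is uniform in $\vartheta$ in design (O). □

**REMARK 1.4.** Fact 1 also explains why the count is so often the central sequence. Let $d=1$, let $\vartheta$ be generic, and suppose that $g$ is moderate. Then $\lambda=\lim g^\dagger\le0$, and $g(s+z)/g(s)\to e^{\lambda z}$. By dominated convergence,
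$$\frac{\|g\|_s^2}{m(s)^2}\to1+\frac{\lambda^2}{1-2\lambda}.$$
This is condition (4) of Falk (1998), with $c=\lambda^2/(1-2\lambda)$. His rate is $|\delta_n|=1/(\sqrt{k_n}\,|m(s_n)|)=k_n^{-1/2}e^{-\lambda s_n+o(s_n)}$. Thus $c=0$ holds automatically, unless $|\delta_n|$ exceeds $k_n^{-1/2}$ by a power of $n/k_n$.

## 2. Examples

**EXAMPLE 2.1 (Classical families).** The table lists the orders of a basis $b$ of the scores and the orders of the dual germs, computed from (6). The last column gives the order of $U$ for the profile $|b^*|$. By (4) and Fact 3, $|b_i^*|/\sqrt k$ is the order of the Cramér–Rao bound for the standard deviation of the corresponding linear coordinate.

| Family | Scores | Dual germs | $U$ |
|---|---|---|---|
| Pareto: shape | $s$ | $1/s$ | $1/s$ |
| Pareto: shape, scale | $s,\ 1$ | $1,\ s$ | $1/s$ |
| Pareto: shape $\beta$, scale, location | $s,\ 1,\ e^{-s/\beta}$ | $1,\ s,\ e^{s/\beta}$ | $1/s$ |
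| Normal | $s,\ \sqrt s$ | $1,\ \sqrt s$ | $1/s$ |
| Weibull | $s\log s,\ s$ | $1,\ \log s$ | $1/(s\log s)$ |
| Generalized gamma | $s\log s,\ s,\ \log s$ | $s,\ s\log s,\ s^2/\log s$ | $1/(s\log s)$ |

Each of these profiles becomes inadmissible when its first entry is divided by $s^\epsilon$, for any $\epsilon>0$. The classical families thus lie essentially on the boundary of what tame families can achieve.

**EXAMPLE 2.2 (The price of a gain).** Let $0<a,b\le1$. The profile $(s^{-a},\exp(s^b))$ has $U\asymp s^{b-a-1}$, so it is admissible exactly when $b\ge a$. Gaining a power of $s$ for one parameter therefore costs a stretched exponential factor for any second one. The Pareto family with unknown shape and location corresponds to $a=b=1$.

**EXAMPLE 2.3 (Counterexample; oscillating tails).** Some restriction on oscillation is needed. Let
$$\bar F_\vartheta(x)=\exp\Big(-x-\sum_{j\le d}\vartheta_j\sin jx\Big),\qquad x\ge0,\qquad\sum_jj|\vartheta_j|<1 .$$
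Let $\tau_l$ count the exceedances of $t_{n,l}=t_n+2\pi l/(2d+1)$, for $0\le l\le2d$. Then
$$\log(n/\tau_l)-t_{n,l}=\sum_j\vartheta_j\sin(jt_{n,l})+O_P(k_n^{-1/2}).$$
Discrete Fourier inversion recovers all $d$ parameters with error $O_P(k_n^{-1/2})$.

For $d=1$, monotone likelihood ratios can replace both tameness and differentiability, provided the rate is required for all threshold sequences.

**PROPOSITION 2.4.** *Let $\Theta$ be an open interval. Let the densities $f_\vartheta$ be positive on $(x_0,\infty)$, zero elsewhere, and continuous in $\vartheta$ in $L^1$. Suppose that $f_{\vartheta'}/f_\vartheta$ is nondecreasing for $\vartheta<\vartheta'$. Let $u$ be positive, continuous and nonincreasing, with $\int^\infty u<\infty$. Then no array of estimators $T_{n,t}$, based on $N_n^{(t,\infty)}$, satisfies* (2) *for every $\vartheta$ and every sequence $t_n\to\infty$ with $k_n(\vartheta)\to\infty$.*

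**PROOF.** Suppose that such an array exists. Let $A_C$ be the set of all $\vartheta$ for which
$$P_\vartheta\{|T_{n,t}-\vartheta|\le Cu(y_\vartheta(t))/\sqrt k\}\ge0.9$$
whenever $t\ge C$ and $k=n\bar F_\vartheta(t)>C$. These sets are closed, and a subsequence argument shows that they cover $\Theta$. Hence one of them contains an interval $[a,b]$ with $a<b$. Put $\delta=1/(6C+6)$.

Take a large $x$, and take $\vartheta<\vartheta'$ in $[a,b]$ with $\bar F_{\vartheta'}(x)\le(1+\delta)\bar F_\vartheta(x)$. Define $t$ by $p:=\bar F_\vartheta(t)=\bar F_\vartheta(x)/\delta$. By monotonicity of the likelihood ratio, $\bar F_\vartheta\le\bar F_{\vartheta'}$, and $f_{\vartheta'}\le(1+\delta)f_\vartheta$ on $(x_0,x]$. Also $t\to\infty$ with $x$, uniformly in $\vartheta\in[a,b]$.

The two laws of $\max(X,t)$ are therefore at variational distance
$$\int_t^\infty(f_{\vartheta'}-f_\vartheta)^+\le\delta p+\bar F_{\vartheta'}(x)\le3\delta p .$$
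Choose $n$ with $C<np\le C+1$. The laws of the censored samples are then at distance at most $1/2$, so the intervals for $\vartheta$ and $\vartheta'$ in the definition of $A_C$ must intersect. With $L=\log(1+1/\delta)$, this gives
$$\vartheta'-\vartheta\le2\sqrt C\,u(y_\vartheta(x)-L).$$

Now partition $[a,b]$, starting from $b$, so that $y_\vartheta(x)$ changes by $\log(1+\delta)$ on each piece, and by at most that amount on the last one. Summing over the pieces, we obtain
$$b-a\le2\sqrt C\sum_{j\ge0}u\big(y_b(x)-L+j\log(1+\delta)\big).$$
The right side tends to $0$ as $x\to\infty$, which is a contradiction. □

## 3. Estimators attaining the admissible rates

We prove Theorem 1.1(i) with a family whose quantile function is linear in the parameter. The estimator solves $d$ equations that match tail probabilities to relative frequencies, as in Section 3 of Falk (1998), but at thresholds chosen from the data.

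Let $u$ be admissible. Choose moderate germs $v_i$ as in Fact 4, and put $b=v^*$, changing the sign of $b_1$ if necessary so that $b_1>0$. By Fact 2 and the remark after it, the $b_i$ are moderate, and
$$b_d\prec\dots\prec b_1,\qquad|b_i^*|=v_i,\qquad\int^\infty\frac{ds}{b_1}=\infty .$$
In particular $b_1=O(s^2)$, so Fact 3 applies. For $s\ge s_0$ and $\vartheta\in\mathbb R^d$, define
$$Q_\vartheta(s)=\int_{s_0}^s\frac{dy}{b_1(y)}+\sum_{i=1}^d\vartheta_i\frac{b_i(s)}{b_1(s)} .$$

Each $(b_i/b_1)'$ is integrable, while $1/b_1$ is not. Hence $\omega_i=b_1(b_i/b_1)'$ tends to $0$, and so does $\omega_i'$. Take $s_0>0$ so large that the $b_i$ are $C^3$ on $[s_0,\infty)$ and
$$\tfrac12\le b_1Q_\vartheta'=1+\sum_i\vartheta_i\omega_i\le2,\qquad s\ge s_0,\quad\vartheta\in\Theta:=(-1,1)^d. \tag{9}$$
Then $Q_\vartheta$ increases to $\infty$. Put $x_0=\sup_{\vartheta\in\Theta}Q_\vartheta(s_0)$ and
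$$\bar F_\vartheta(x)=\exp(-Q_\vartheta^{-1}(x)),\qquad x\ge x_0,$$
and place the remaining mass at $x_0$.

**LEMMA 3.1.** *This family is tame.*

**PROOF.** The density at $x=Q_\vartheta(s)$ is $e^{-s}/Q_\vartheta'(s)$. Implicit differentiation gives the scores
$$g_i=m_i-m_i',\qquad m_i=\frac{b_i}{1+\sum_l\vartheta_l\omega_l}.$$
By (H1), the density and the scores have germs in $\mathcal H$. By (9) and moderateness, $|g|\le Cs^2$ uniformly in $\vartheta$.

For each $x>x_0$, the root density is $C^1$ in $\vartheta$. The $L^2$ norms of its partial derivatives are continuous in $\vartheta$, by dominated convergence in the variable $s$. Pointwise convergence together with convergence of norms implies convergence in $L^2$, so the partial derivatives are continuous in $L^2$. Integrating them along segments gives continuous differentiability in $L^2$. □

Put $\tau=\tau(n)$ in design (T) and $\tau=k_n$ in design (O). For $1\le l\le d$, let
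$$j_l=\lceil\tau e^{-l}\rceil,\qquad S_l=\log(n/j_l),\qquad Z_l=X_{n-j_l+1:n}.$$
Define $\hat\vartheta_n$ as the solution of the linear system
$$Q_{\hat\vartheta_n}(S_l)=Z_l,\qquad1\le l\le d, \tag{10}$$
and put $\hat\vartheta_n=0$ if the system is undefined or has no unique solution.

**PROOF OF THEOREM 1.1(i).** Since $\tau/k_n\to1$ in probability, we have $S_l=s_n+l+o_P(1)$. By Fact 3(b), the system (10) has a unique solution with probability tending to one.

We may assume that $X_j=Q_\vartheta(E_j)$ whenever $X_j>x_0$, where the $E_j$ are iid standard exponential. By Rényi's representation, the variables $E_{n-j+1:n}$ are jointly distributed as the sums $\sum_{i=j}^nE_i/i$. Kolmogorov's maximal inequality then yields
$$\max_{k_ne^{-d}/2\le j\le n}\big|E_{n-j+1:n}-\log(n/j)\big|=O_P(k_n^{-1/2}).$$
Hence $Z_l=Q_\vartheta\big(S_l+O_P(k_n^{-1/2})\big)$.

Put $h=\sum_i(\hat\vartheta_{n,i}-\vartheta_i)b_i$. By (9), (10) and the moderateness of $b_1$,
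$$h(S_l)=b_1(S_l)\big(Z_l-Q_\vartheta(S_l)\big)=O_P(k_n^{-1/2}),\qquad1\le l\le d .$$
Parts (b) and (c) of Fact 3 now give
$$\hat\vartheta_{n,i}-\vartheta_i=O_P\big(v_i(s_n)/\sqrt{k_n}\big)=O_P\big(u_i(s_n)/\sqrt{k_n}\big),\qquad1\le i\le d.$$
In design (O), neither the constants nor the distribution of the $E_j$ depend on $\vartheta$, so the bound is uniform on $\Theta$. □
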